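# Sampling Without a Schedule: The Impact of Self-Tuning in Blind Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

A denoiser is blind when it is not told the noise level of its input. The sampler of Kadkhodaie and Simoncelli moves along the residual of such a denoiser and injects noise in proportion to the norm of that residual. Existing guarantees replace this self-tuned noise level by a deterministic schedule, and require the ambient dimension $d$ to exceed the cube of the intrinsic dimension $k$. We analyze the self-tuned dynamics directly. For the log-uniform noise prior, we (i) identify an explicit extra drift that makes the dynamics exact; (ii) prove that the energy of this drift is $\tilde O(k^2/d^2)$. With a learned denoiser and randomized step lengths, the sampler reaches accuracy $\epsilon$ in $\tilde O(k/\epsilon^2)$ steps once $d$ exceeds $k/\epsilon$ by logarithmic factors. The previous requirement was $k^3/\epsilon^2$. Finally, we show that the linear dependence on $k$ is optimal for this sampler up to logarithmic factors.

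## 1 Introduction

A denoiser is *blind* if it receives a noisy observation without its noise level. Kadkhodaie and Simoncelli [1] turned a blind denoiser $f$ into a generative model through the iteration

$$y\leftarrow y+h\,(f(y)-y)+\sqrt{2h\beta}\;\hat\sigma\,z,\qquad \hat\sigma^2=\frac{|f(y)-y|^2}{d},\qquad z\sim N(0,I_d).$$

We call this sampler *self-tuned*, since it reads its noise level $\hat\sigma$ from the current iterate.

Self-tuning complicates the analysis. The estimate $\hat\sigma^2$ can have relative bias of order $k/d$, where $k$ is the intrinsic dimension of the data. This bias varies from point to point and feeds back into the trajectory. The theory of Kadkhodaie, Pooladian, Chewi and Simoncelli [2] avoids the feedback by replacing $\hat\sigma$ with the deterministic schedule that it is expected to track. It gives accuracy $\epsilon$ in bounded-Lipschitz distance when $d\gtrsim k^3/\epsilon^2$, up to logarithms.

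This leaves two questions:

(i) Does the self-tuned sampler draw from the data distribution?

(ii) If it does, how large must the ambient dimension be?

We answer both for denoisers trained with log-uniform noise levels. Up to logarithms, the error caused by blindness and self-tuning together is at most $k/d$ (Theorem 2). Hence $d\gtrsim k/\epsilon$ suffices (Corollary 1), and no sublinear power of $k$ does (Proposition 2). The sampler that we analyze uses the exponential integrator, as in [2], and draws its initial scale and step lengths at random within constant factors.

The proof makes no comparison with a sampler that knows the noise level. Instead, we show that a position-dependent error in $\hat\sigma$ is repaired exactly by a drift that involves only the *gradient* of that error. Two integrations by parts then bound the energy of this gradient.

Section 2 defines the sampler. Section 3 constructs the exact process and bounds its extra drift. Section 4 treats learned denoisers and finite steps, and Section 5 concludes. All proofs are in the appendices.

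### 1.1 Related Work

**Blind diffusion.** Sun et al. [3] found that many generative models work without noise conditioning. Later studies examine the geometry of blind vector fields [4] and the estimation of the noise level from one observation [5, 6]. The closest work is [2], with which we compare in Section 4.1. We know of no earlier quantitative sampling guarantee that retains the self-tuned noise level.

**Time-homogeneous transport.** Transport along the gradient of a potential goes back to Dacorogna and Moser [7] and underlies Poisson flow models [8]. Christensen et al. [9] obtain exact time-homogeneous diffusions from $h$-transforms. Proposition 1 combines this potential-theoretic view with the standard divergence correction for position-dependent diffusion coefficients [10].

**Convergence of diffusion samplers.** We use Girsanov's theorem as in [11]. The first bound of Theorem 1 is a blind analogue of the stochastic localization estimate used in [12, 14, 15]. Covering arguments for posterior concentration appear in [2, 13].

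### 1.2 Notation and Definitions

Let $\pi$ be a compactly supported distribution on $\mathbb R^d$, and let $\mathsf m^2=\mathbb E_\pi|X|^2$. Write $\varphi_\sigma$ for the density of $N(0,\sigma^2I)$ and $p_\sigma=\pi*\varphi_\sigma$. Fix noise levels $\sigma_+\ge10^3\sigma_->0$, a step size $h\in(0,1)$, and $\beta\in(0,1)$. The positive constants $c,C$ depend only on $\beta$ and may change between occurrences.

**Definition 1.** The *intrinsic dimension* is $k=1+\log\mathcal N$, where $\mathcal N$ is the least number of balls of radius $\sigma_-/\sqrt d$ that cover the support of $\pi$. We set

$$\Lambda=\frac{d\,\sigma_+}{h\,\sigma_-},\qquad L=\log\Lambda,\qquad \kappa=k+L^2 .$$

The definition in [2] uses a smaller radius, so its intrinsic dimension is at least ours. We recall a standard consequence of Girsanov's theorem and Pinsker's inequality (see, e.g., [11]).

**Lemma 1.** *Consider two equations $dY=B\,d\tau+\sqrt2\,dW$ and $dY=B'\,d\tau+\sqrt2\,dW$ with the same initial law and adapted drifts, which may depend on auxiliary variables independent of $W$. Suppose that the second has a unique solution in law, and that the stopping time $\tau_*$ is almost surely finite under the first. Then the two laws of the stopped path and the auxiliary variables are within total variation distance*

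$$\Big(\tfrac18\,\mathbb E\int_0^{\tau_*}|B-B'|^2d\tau\Big)^{1/2},$$

*where the expectation is taken under the first equation.*

## 2 The Self-Tuned Sampler

**Definition 2.** Let $X\sim\pi$, $Z\sim N(0,I)$ and $\sigma$ be independent, with $\log\sigma$ uniform on $[\log\sigma_-,\log\sigma_+]$. The *optimal blind denoiser* is $f^*(y)=\mathbb E[X\mid X+\sigma Z=y]$. The *learning error* $\epsilon_f$ of a measurable $f:\mathbb R^d\to\mathbb R^d$ is given by

$$\epsilon_f^2=\int_{\sigma_-}^{\sigma_+}\frac{\|f-f^*\|^2_{L^2(p_\sigma)}}{\sigma^2}\,\frac{d\sigma}{\sigma}.$$

Let $\chi$ be the smooth step equal to $0$ for $u\le0$, to $1$ for $u\ge1$, and to $e^{-1/u}/(e^{-1/u}+e^{-1/(1-u)})$ in between.

**Algorithm 1 (self-tuned sampler).** Draw $u$ with density $\chi'$, and draw $y_0\sim N(0,e^{-2u}\sigma_+^2I)$. For $n=0,1,\dots$:

1. Set $\hat\sigma_n=|f(y_n)-y_n|/\sqrt d$. If $\hat\sigma_n\le100\,\sigma_-$, return $y_n$.
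2. Draw $h_n$ uniformly from $[h/2,h]$ and $z_n\sim N(0,I)$. Set
$$y_{n+1}=y_n+(1-e^{-h_n})(f(y_n)-y_n)+\hat\sigma_n\sqrt{e^{-2(1-\beta)h_n}-e^{-2h_n}}\;z_n .$$

To first order in $h_n$, this is the iteration of Section 1. To motivate the analysis, let $s$ be the residual of the denoiser and measure time by half the variance injected so far. The formal limit as $h\to0$ is

$$dY=\frac{d}{\beta}\,\frac{s(Y)}{|s(Y)|^2}\,d\tau+\sqrt2\,dW. \tag{1}$$

## 3 The Cost of Self-Tuning

In this section we construct an exact process close to (1). For the analysis only, we smooth the edges of the noise prior. Let

$$\theta(t)=\chi(t-\log\sigma_-)\,\chi(\log\sigma_+-t),\qquad T=\textstyle\int\theta\le L .$$

Let $t=\log\sigma$ have density $\theta/T$, let $Y=X+\sigma Z$, and put $\eta=\theta'(t)/\theta(t)$. We write $\langle\cdot\rangle$ for conditional expectation given $Y=y$, and define the following smooth functions of $y$:

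$$\rho=\int\theta(t)\,p_{e^t}\,dt,\qquad D=\langle X\rangle,\qquad s=D-y,$$

$$v=\langle\sigma^2\rangle,\qquad V=\langle|X-D|^2\rangle,\qquad U=\rho v .$$

Thus $\int\rho g=T\,\mathbb E\,g(Y)$. Let $\nu_\pm=\int\max\{\mp\theta'(t),0\}\,p_{e^t}\,dt$. These are probability densities of data corrupted at noise levels near $\sigma_\pm$.

**Lemma 2.** *We have $\nabla U=\rho s$ and $\Delta U=-\rho\langle\eta\rangle=\nu_+-\nu_-$. Moreover,*

$$\frac{|s|^2}{d}=v\Big(1-\frac\psi d\Big),\qquad\text{where}\quad \psi=\frac{V+\langle(2+\eta)\sigma^2\rangle}{v}.$$

*Proof.* See Appendix A.1. ∎

So $\psi/d$ is the relative error of the self-tuned variance. The next result gives a family of exact processes that is large enough to absorb this error.

**Proposition 1.** *Let $\ell$ be smooth and bounded between two positive constants, with $\int U|\nabla\ell|<\infty$. Start from $Y_0\sim\nu_+$, run*

$$dY=B(Y)\,d\tau+\sqrt2\,dW,\qquad B=\Big(1+\frac1\ell\Big)\frac sv+\nabla\log\ell, \tag{2}$$

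*and kill the process at rate $\nu_-/(\ell U)$. Then it is killed at a finite time $\zeta$, before any explosion, and $Y_\zeta\sim\nu_-$. For every measurable $g\ge0$,*

$$\mathbb E\int_0^\zeta g(Y_\tau)\,d\tau\le\int g\,\ell\,U. \tag{3}$$

*Proof.* See Appendix A.2. ∎

Fix a smooth function $\Phi:\mathbb R\to[c,C]$ with bounded derivative such that $\Phi(x)=\beta x/(1-\beta x)$ near $x=1$. From now on,

$$\ell=\Phi(1-\psi/d).$$

The integrability condition of Proposition 1 follows from the moment bounds in Appendix A.3. Wherever $|\psi|/d$ is small, Lemma 2 gives

$$B=\frac d\beta\,\frac{s}{|s|^2}+\nabla\log\ell. \tag{4}$$

At these points, the exact process differs from (1) only by $\nabla\log\ell$.

**Theorem 1.** *If $d\ge C\kappa$, then*

$$\int\rho\,\|\nabla D\|_F^2\le C\kappa L,\qquad \int U|\nabla\psi|^2\le C\kappa^2L,\qquad \int\rho\,\frac{|(s\cdot\nabla)D|^2}{v}\le C\kappa^2L .$$

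*In particular,*

$$\mathbb E\int_0^\zeta|\nabla\log\ell|^2\,d\tau\le C\,\frac{\kappa^2L}{d^2}. \tag{5}$$

*Proof.* See Appendix A.4. ∎

Pointwise estimates would give $\kappa^3L$ in the second bound. The saving of a factor $\kappa$ is what makes the dimension requirement linear.

## 4 Self-Tuning in Practice

We now return to Algorithm 1, with the prior of Definition 2 and an arbitrary learned denoiser.

**Theorem 2.** *Let $\epsilon_0=\epsilon_f+\sqrt L\,\mathsf m/\sigma_+$ and*

$$\delta=C\Big(\frac{\kappa L}{d}+\sqrt{h\kappa L}+\epsilon_0+\frac{\epsilon_0^2}{hd}\Big).$$

*There are a coupling of Algorithm 1 with $X\sim\pi$ and an event $\mathcal E$ of probability at least $1-\delta$ with the following properties. On $\mathcal E$, the algorithm returns after $N\le CL/h$ steps. Furthermore,*

$$\mathbb E\big[\,|y_N-X|\,1_{\mathcal E}\big]\le C\sigma_-\sqrt d .$$

*Proof.* See Appendix B.1. ∎

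Let $\mathsf D_{\rm BL}$ denote the largest difference of expectations over 1-Lipschitz functions with values in $[-1,1]$. If Algorithm 1 is cut off after $CL/h$ steps, Theorem 2 bounds the $\mathsf D_{\rm BL}$ distance from its output law to $\pi$ by $2\delta+C\sigma_-\sqrt d$. Substituting parameters gives the following.

**Corollary 1.** *Let $\epsilon\in(0,1)$. Suppose that $\sigma_-\le\epsilon/\sqrt d$, $\epsilon_0\le\epsilon$ and $\epsilon^2/2\le h\kappa L\le\epsilon^2$. If*

$$d\ge\kappa L/\epsilon,$$

*then the output law is within $C\epsilon$ of $\pi$ in $\mathsf D_{\rm BL}$ after at most $C\kappa L^2/\epsilon^2$ steps.*

The parameters can be chosen so that $L$ is logarithmic in $d$, $1+\mathsf m$ and $1/\epsilon$.

### 4.1 Comparison with Scheduled Blind Diffusion

The table lists the conditions for accuracy $\epsilon$ in $\mathsf D_{\rm BL}$, omitting logarithms.

| | Injected noise | Ambient dimension | Steps |
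|---|---|---|---|
| Kadkhodaie et al. [2] | deterministic schedule | $d\gtrsim k^3/\epsilon^2$ | $k/\epsilon^2$, for $\beta=1/2$ |
| Corollary 1 | self-tuned | $d\gtrsim k/\epsilon$ | $k/\epsilon^2$, for any fixed $\beta\in(0,1)$ |

The results of [2] also cover other power-law priors and bound the KL divergence to the noisy law $p_{\sigma_-}$. We make neither claim.

### 4.2 Necessity of the Dimension Requirement

**Proposition 2.** *Let $d\ge2$, let $\pi$ be uniform on the unit ball, and let $f=f^*$. Suppose that $\sigma_+\ge100$ and $\sigma_-\log(\sigma_+/\sigma_-)<d^{-3/2}/4000$. Then $k\le CdL$. For every $h$ and $\beta$, Algorithm 1 can return only points of norm less than $1/4$, whereas $|X|\ge1/2$ with probability $1-2^{-d}$.*

*Proof.* See Appendix B.2. ∎

Take $\sigma_\pm=d^{\pm3}$ and $h=d^{-2}$, so that $\kappa=O(d\log d)$. All error terms in Theorem 2 other than $\kappa L/d$ tend to zero, yet the sampler fails. That term therefore cannot be replaced by $\kappa^{1-\gamma}L^C/d$ for any $\gamma>0$.

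## 5 Conclusion and Future Work

A self-tuned sampler misjudges its noise level, but only the spatial variation of this error affects where it ends. As a result, it samples correctly once the ambient dimension exceeds the intrinsic dimension by logarithmic factors.

Two questions remain. First, Proposition 2 shows that the threshold is optimal, but it does not give a matching lower bound of order $k/d$ when $k\ll d$. Second, we use random step lengths to bound the denoiser's error at the iterates by its average error over all noise levels. It would be interesting to remove this randomization and to treat other noise priors.

## Appendix A: Proofs for Section 3

By rescaling, we take $\sigma_-=1$ everywhere except in Appendix B.2.

### A.1 Proof of Lemma 2

Put $\xi=(X-Y)/\sigma^2=-Z/\sigma$ and $\omega=(2-\eta)/\sigma^2$. At the point $\sigma z$, the Gaussian density satisfies $\partial_t\varphi_\sigma=\sigma^2\Delta\varphi_\sigma=(|z|^2-d)\varphi_\sigma$.

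We differentiate under the integral and integrate by parts in $t$. There are no boundary terms, because $\theta$ vanishes to all orders at its endpoints. For the functions $g=g(X,\sigma)$ used below, this gives

$$\nabla\langle g\rangle=\langle g\,(\xi-\langle\xi\rangle)\rangle, \tag{6}$$

$$\langle g\,(|Z|^2-d)\rangle=-\langle\eta g+\partial_tg\rangle, \tag{7}$$

$$\Delta(\rho\langle g\rangle)=\rho\,\langle\omega g-\sigma^{-2}\partial_tg\rangle. \tag{8}$$

Direct differentiation gives $\nabla U=\rho\langle\sigma^2\xi\rangle=\rho s$. Taking $g=\sigma^2$ in (8) gives $\Delta U=-\rho\langle\eta\rangle=\nu_+-\nu_-$. Finally, $|s|^2=\langle\sigma^2|Z|^2\rangle-V$, and (7) gives $\langle\sigma^2|Z|^2\rangle=dv-\langle(2+\eta)\sigma^2\rangle$. ∎

### A.2 Proof of Proposition 1

Let $\mathcal A=\Delta+B\cdot\nabla$ and $\mu=\ell U$. Since $s/v=\nabla\log U$, we have $\mu B=\nabla\mu+\nabla U$. Hence

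$$\mu\,\mathcal Au=\operatorname{div}(\mu\nabla u)+\nabla U\cdot\nabla u .$$

Fix a ball and a smooth $g\ge0$. Let $u(y)\ge0$ be the expected integral of $g$ along the process started at $y$, until it is killed or leaves the ball. Then $\mathcal Au-(\nu_-/\mu)u=-g$ in the ball and $u=0$ on its boundary. In particular, the outward derivative $\partial_nu$ is nonpositive.

Multiplying by $\mu$, integrating over the ball and using $\Delta U=\nu_+-\nu_-$ gives

$$\int u\,\nu_+=\int g\mu+\oint\mu\,\partial_nu\le\int g\mu .$$

Letting the ball grow proves (3) up to the first of killing and explosion. This is an inequality between measures, so it extends to measurable $g$.

Since $\int\mu(1+|B|)<\infty$, that time is finite and the path has a finite limit there. It is therefore the killing time. Finally,

$$\mathbb E\,g(Y_\zeta)=\mathbb E\int_0^\zeta(g\nu_-/\mu)(Y_\tau)\,d\tau\le\int g\nu_- .$$

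The law of $Y_\zeta$ and $\nu_-$ are both probability measures, so they are equal. ∎

### A.3 Typical Observations

Call a random variable $F$ *tame* if $\|F\|_q\le C_q\Lambda^C$ for every $q<\infty$, with an exponent independent of $q$. Sums, products and conditional expectations preserve tameness.

The variables $\sigma^{\pm1}$, $v^{\pm1}$, $Z$ and $X-D=\langle\sigma Z\rangle-\sigma Z$ are tame. At distance $u\le1$ from an endpoint of the support of $\theta$,

$$\theta\le Ce^{-1/u},\qquad|\eta|\le Cu^{-2},\qquad|\theta''/\theta|\le Cu^{-4}.$$

Thus $\eta$ and $\theta''/\theta$ have bounded moments of every order. By (6), the variables $\nabla D$, $\nabla v$, $\psi$, $\nabla\psi$ and $B$ are tame too.

Write $F\prec w$ if, for every $A$, there is a constant $C_A$ such that $\mathbb P(|F|>C_Aw)\le\Lambda^{-A}$ whenever $d\ge C_A\kappa$. The Cauchy–Schwarz and Markov inequalities give two rules.

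- If $F$ is tame, $w\ge\Lambda^{-C}$ and $F\prec w$, then $\mathbb E[|F|\mid\mathcal F]\prec w$ for any $\sigma$-field $\mathcal F$ that determines $w$.
- For large $A$, an event of probability $\Lambda^{-A}$ contributes at most $\Lambda^{-10}$ to $T\,\mathbb E|F|$ when $F$ is tame. We call such events and contributions *negligible*.

Only finitely many tame variables occur below, so one large $A$ suffices.

**Lemma 3.** *Let $(X,\sigma,Z)$ and $(X',\sigma',Z')$ be conditionally independent copies given $Y$. For any noise prior on $[1,\sigma_+]$,*

$$|X-X'|\prec\sqrt\kappa\,\sigma,\qquad \sigma'/\sigma-1\prec\sqrt{\kappa/d}. \tag{9}$$

*For the prior $\theta$, we have $\sigma^2/v-1\prec\sqrt{\kappa/d}$ and $|X-D|^2\prec\kappa v$, and also*

$$V/v,\ \langle|\eta|\rangle,\ \psi\prec\kappa,\qquad |\nabla\log v|,\ \frac{|\nabla\psi|}{\kappa}\prec\sqrt{\frac\kappa v},\qquad \log U+\frac d2\log v\prec d. \tag{10}$$

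*Proof.* Let $x_i$ be the centers of the cover in Definition 1. Both $Z$ and $Z'$ are marginally standard Gaussian. Outside a negligible event, each therefore satisfies

$$\big||Z|-\sqrt d\big|\le C\sqrt\kappa,\qquad |Z\cdot(x_i-x_j)|\le C\sqrt\kappa\,|x_i-x_j|\quad\text{for all }i,j.$$

It follows that $|Z\cdot(x-x')|\le C(\sqrt\kappa\,|x-x'|+1)$ for all $x,x'$ in the support, and likewise for $Z'$. Since $X-X'=\sigma'Z'-\sigma Z$,

$$|X-X'|^2\le C(\sigma+\sigma')\big(\sqrt\kappa\,|X-X'|+1\big).$$

Hence $|X-X'|\le C\sqrt\kappa(\sigma+\sigma')$. The inequality $\big|\sigma|Z|-\sigma'|Z'|\big|\le|X-X'|$ then gives $\sqrt d\,|\sigma-\sigma'|\le C\sqrt\kappa(\sigma+\sigma')$. This proves (9). It also gives

$$\xi-\xi'=\frac{X-X'}{\sigma^2}+(X'-Y)(\sigma^{-2}-\sigma'^{-2})\prec\frac{\sqrt\kappa}\sigma .$$

Averaging over the second copy yields the claims on $\sigma^2/v$ and $X-D$, together with $\xi-\langle\xi\rangle\prec\sqrt{\kappa/v}$. The endpoint bounds on $\theta$ give $\eta\prec L^2\le\kappa$. All claims in (10) except the last now follow from (6) and the identity $\nabla V=\langle|X-D|^2(\xi-\langle\xi\rangle)\rangle$.

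For the last claim, note that $\mathbb E[\rho(Y)/\varphi_\sigma(Y-X)]=T$. Thus $\rho(Y)\le Te^d\sigma^{-d}$ with probability at least $1-e^{-d}$.

For a lower bound, partition the support into at most $e^k$ cells of diameter at most $2$. The cell of $X$ has mass at least $e^{-k-d}$ with probability at least $1-e^{-d}$. There is also a unit interval of values $t'$ on which $\theta(t')=1$ and $|t'-\log\sigma|\le2$. Restricting the integral that defines $\rho$ to this cell and interval gives $\rho(Y)\ge e^{-Cd}\sigma^{-d}$ when $|Z|\le2\sqrt d$. The claim follows because $U=\rho v$ and $0\le\log v\le2L\le d$. ∎

Let $G$ be the set of $y$ at which the bounds (10) hold with their constants. Its complement is negligible. For $d\ge C\kappa$, the identity (4) holds on $G$, and there $|s|^2/(dv)\in[0.9,1.1]$ and $|\nabla\log\ell|\le C\sqrt{\kappa/v}$.

### A.4 Proof of Theorem 1

For smooth functions $a$ and $g$,

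$$\Delta(ag^2)=2g\,\Delta(ag)-g^2\Delta a+2a|\nabla g|^2. \tag{11}$$

If a smooth function and its Laplacian are integrable, then the Laplacian integrates to zero. Tameness supplies this integrability below.

**First bound.** Apply (11) with $a=\rho$ to each coordinate of $D$, and use (8). Since $V=\langle|X|^2\rangle-|D|^2$,

$$\Delta(\rho V)=\rho\langle\omega|X-D|^2\rangle-2\rho\|\nabla D\|_F^2. \tag{12}$$

Integrating and applying Lemma 3 gives $2\int\rho\|\nabla D\|_F^2=T\,\mathbb E[\omega|X-D|^2]\le C\kappa L$.

**Second bound.** We have $U\psi=\rho V+\rho\langle(2+\eta)\sigma^2\rangle$. By (8) and (12),

$$\Delta(U\psi)=\rho R-2\rho\|\nabla D\|_F^2,\qquad R=\big\langle\omega|X-D|^2-2\eta-\theta''/\theta\big\rangle .$$

As before, $\int\rho|R|\le C\kappa L$. Integrating (11) with $a=U$ and $g=\psi$ gives

$$2\int U|\nabla\psi|^2=\int\rho\,\big(4\psi\|\nabla D\|_F^2-2\psi R-\psi^2\langle\eta\rangle\big).$$

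On $G$ we have $|\psi|\le C\kappa$, and the contribution of $G^c$ is negligible. The right side is therefore at most $C\kappa^2L$. Inequality (5) follows from (3) and $|\nabla\log\ell|\le C|\nabla\psi|/d$.

**Third bound.** For fixed $(X,\sigma)$, let $F(z)=(X-D(X+\sigma z))/\sigma$. Then $\xi\cdot s=|Z|^2+Z\cdot F(Z)$. Also, $\operatorname{div}F(Z)=-\operatorname{div}D(Y)$ depends only on $Y$. Equations (6) and (7), together with $\langle X-D\rangle=0$, give

$$(s\cdot\nabla)D=\big\langle(X-D)\,(Z\cdot F-\operatorname{div}F-\eta)\big\rangle .$$

Gaussian integration by parts and the first bound give

$$T\,\mathbb E(Z\cdot F-\operatorname{div}F)^2=T\,\mathbb E\big[|F|^2+\operatorname{tr}((\nabla F)^2)\big]\le C\kappa L .$$

The claim follows from the conditional Cauchy–Schwarz inequality, since $V\le C\kappa v$ on $G$ and $G^c$ is negligible. ∎

## Appendix B: Proofs for Section 4

### B.1 Proof of Theorem 2

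We may assume that $\delta<1$. Then $\kappa/d$ and $h\kappa$ are smaller than any constant that we need. Define

$$\Omega=\{|s|\ge50\sqrt d\},\qquad w=\max\{1,|s|^2/d\},\qquad \mathrm{err}=1_{G\cap\Omega}\,\frac{|f-D|^2}{v}.$$

Both $w$ and $1/w$ are tame, and $w/v\in[0.9,1.1]$ on $G$. Put $\bar\epsilon^2=\epsilon_0^2+\Lambda^{-10}$ and $K=\kappa L+\bar\epsilon^2/h$.

**Step 1: Comparing the two priors.** We claim that

$$\int\rho\,\mathrm{err}\le C\bar\epsilon^2. \tag{13}$$

Since $1/v\le\langle\sigma^{-2}\rangle$ and $\theta\le1$, we have $\int\rho|f-f^*|^2/v\le\epsilon_f^2$. It remains to compare $f^*$ with $D$. By Jensen's inequality, the region $v>\sigma_+^2/100$ contributes at most $CL\,\mathsf m^2/\sigma_+^2$.

For the remaining region, draw $(X',\sigma')$ given $Y$ from the posterior of Definition 2. Reweighting this posterior by $\theta$ gives mean $D$, so

$$f^*-D=\mathbb E\big[(1-\theta(\log\sigma'))(X'-D)\mid Y\big].$$

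The joint law of $(X,\sigma,Y,X',\sigma')$ has density at most $2$ with respect to the two-copy law for the log-uniform prior. Hence (9) applies, and $X'-D$ is tame. On the rest of $G\cap\Omega$ we have $100\le v\le\sigma_+^2/100$. There $\theta(\log\sigma')=1$ outside a negligible event, which proves (13).

**Step 2: Interpolating the algorithm.** Given a continuous path $Y$ and the step lengths $h_n$, set $\tau_0=0$ and

$$f_n=f(Y_{\tau_n}),\qquad\hat\sigma_n^2=\frac{|f_n-Y_{\tau_n}|^2}{d},\qquad\tau_{n+1}=\tau_n+\int_0^{h_n}\beta\hat\sigma_n^2e^{-2(1-\beta)u}\,du .$$

On step $n$, define

$$a_\tau=\beta\hat\sigma_n^2-2(1-\beta)(\tau-\tau_n),\qquad B'_\tau=\frac{f_n-Y_\tau}{a_\tau},\qquad Q_\tau=|Y_\tau-f_n|^2-\frac d\beta\,a_\tau .$$

The equation $dY=B'd\tau+\sqrt2\,dW$ is linear on each step. Solving it with the substitution $d\tau=a_\tau\,du$ shows that its values at the grid times follow Algorithm 1. Note that $Q_{\tau_n}=0$, and that step $n$ has length between $ch\hat\sigma_n^2$ and $h\hat\sigma_n^2$.

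Now let $Y$ be the exact process (2), independent of the $h_n$. We implement its killing by an independent exponential variable. Let $\tau_*$ be the first time at which one of the following occurs.

- **(F1)** The process is killed.
- **(F2)** At a grid time, $Y\notin G\cap\Omega$ or $|f-D|>|s|/100$.
- **(F3)** During step $n$, $|D(Y_\tau)-D(Y_{\tau_n})|\ge\sqrt d\,\hat\sigma_n/100$ or $|Q_\tau|\ge d\hat\sigma_n^2/100$.
- **(S)** At a grid time, $\hat\sigma_n\le100$ and none of (F1)–(F3) occurs.

Call step $n$ *active* if $\tau_n<\tau_*$, and put $I_n=[\tau_n,\tau_{n+1}\wedge\tau_*]$. On an active step, the triangle inequality gives

$$\frac{|s(Y_\tau)|}{\sqrt d\,\hat\sigma_n},\quad\frac{|Y_\tau-f_n|}{\sqrt d\,\hat\sigma_n},\quad\frac{a_\tau}{\beta\hat\sigma_n^2}\ \in[0.9,1.1]\qquad(\tau\in I_n). \tag{14}$$

In particular, $Y_\tau\in\Omega$ on $I_n$.

The laws $\nu_\pm$ arise from the model of Section 3 by reweighting with the tame densities $T\max\{\mp\eta,0\}$. Lemma 3 therefore shows that $Y_0\in G\cap\Omega$ and $Y_\zeta\notin\Omega$ outside a negligible event. Thus (F1) has negligible probability.

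**Step 3: Sums over grid times.** For measurable $g\ge0$, we claim that

$$\mathbb E\sum_{n\ge1:\ \tau_n\le\tau_*}g(Y_{\tau_n})\le\frac Ch\int\frac{Ug}{w}. \tag{15}$$

Condition on the whole killed path and on $h_0,\dots,h_{n-1}$. This determines whether step $n$ is active. If it is, then $\tau_{n+1}$ has conditional density at most $C/(h\hat\sigma_n^2)$. By (14), the event $\tau_{n+1}\le\tau_*$ forces $\tau_{n+1}$ to lie in

$$J_n=\big\{\tau\in(\tau_n,\tau_n+h\hat\sigma_n^2]:\ \tau\le\zeta,\ \ w(Y_\tau)/\hat\sigma_n^2\in[\tfrac12,2]\big\}.$$

So the term with index $n+1$ has conditional expectation at most $(C/h)\int_{J_n}(g/w)(Y_\tau)\,d\tau$.

A given $\tau$ lies in at most $C$ of the sets $J_n$. Indeed, the corresponding steps begin in $[\tau-2hw(Y_\tau),\tau]$, and each has length at least $chw(Y_\tau)$. Summing over $n$ and applying (3) proves (15).

For the term $n=0$, use $\nu_+\le\rho\langle|\eta|\rangle\le C\rho/h$ on $G$. Combining this with (13) and (15) gives

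$$\mathbb E\sum_{n:\ \tau_n\le\tau_*}\mathrm{err}(Y_{\tau_n})\le C\bar\epsilon^2/h. \tag{16}$$

On $G\cap\Omega$, the inequality $|f-D|>|s|/100$ implies $\mathrm{err}\ge cd$. Markov's inequality, together with (15) for $g=1_{G^c}$, now gives $\mathbb P(\mathrm{F2})\le CK/d$.

**Step 4: Changes within a step.** All sums below run over active steps. By (8),

$$\Delta D+2(\nabla\log\rho\cdot\nabla)D=\langle\omega(X-D)\rangle .$$

Since $\nabla\log\rho=s/v-\nabla\log v$, it follows that

$$\mathcal AD=\langle\omega(X-D)\rangle+\Big(\frac1\ell-1\Big)\frac{(s\cdot\nabla)D}v+\big((\nabla\log\ell+2\nabla\log v)\cdot\nabla\big)D .$$

Lemma 3 and Theorem 1 give $\int U|\mathcal AD|^2\le C\kappa^2L$.

Let $R_n=\sup_{I_n}|D(Y_\tau)-f_n|$. Apply Itô's formula to $D$ on each step, with Doob's inequality for the martingale part and Cauchy–Schwarz for the drift. By (14), (16), (3) and $h\kappa\le1$,

$$\mathbb E\sum_n\frac{R_n^2}{\hat\sigma_n^2}\le\frac{C\bar\epsilon^2}h+C\,\mathbb E\int_0^{\tau_*}\Big(\frac{\|\nabla D\|_F^2}w+h|\mathcal AD|^2\Big)d\tau\le CK. \tag{17}$$

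Next, set $b=1_\Omega\,\big(B-\frac d\beta\,s/|s|^2\big)$. This variable is tame and equals $\nabla\log\ell$ on $G\cap\Omega$. By (5),

$$\mathbb E\int_0^{\tau_*}|b|^2d\tau\le C\kappa^2L/d^2. \tag{18}$$

Since $Y-f_n=-s+(D-f_n)$, the constant terms in Itô's formula for $Q$ cancel, leaving

$$dQ=\Big(\frac{2d}{\beta}\,\frac{(D-f_n)\cdot s}{|s|^2}+2(Y-f_n)\cdot b\Big)d\tau+2\sqrt2\,(Y-f_n)\cdot dW .$$

Let $Q_n^*=\sup_{I_n}|Q_\tau|$. The same inequalities, with $\int U/w\le CL$, give

$$\mathbb E\sum_n\frac{(Q_n^*)^2}{d\,\hat\sigma_n^4}\le C\,\mathbb E\Big[h^2\sum_n\frac{R_n^2}{\hat\sigma_n^2}+\int_0^{\tau_*}\Big(h|b|^2+\frac1w\Big)d\tau\Big]\le CK. \tag{19}$$

Since $|D(Y_\tau)-D(Y_{\tau_n})|\le2R_n$, Markov's inequality applied to (17) and (19) gives $\mathbb P(\mathrm{F3})\le CK/d$.

**Step 5: Coupling.** On an active step,

$$B-B'=b+\frac{D-f_n}{a_\tau}+\frac{s}{a_\tau|s|^2}\Big(\frac d\beta a_\tau-|s|^2\Big).$$

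The last parenthesis has absolute value at most $Q_n^*+C\sqrt d\,\hat\sigma_nR_n$. By (14),

$$|B-B'|\le|b|+C\Big(\frac{R_n}{\hat\sigma_n^2}+\frac{Q_n^*}{\sqrt d\,\hat\sigma_n^3}\Big).$$

Using $|I_n|\le h\hat\sigma_n^2$ and (17)–(19), we obtain

$$\mathbb E\int_0^{\tau_*}|B-B'|^2d\tau\le C\big(\kappa^2L/d^2+hK\big).$$

The law of $y_0$ is within total variation distance $C\mathsf m/\sigma_+$ of $\nu_+$. Apply Lemma 1, with the $h_n$ and the exponential variable as auxiliary variables. It couples the interpolated algorithm with $Y$ so that they agree up to $\tau_*$, except with probability at most

$$C\big(\kappa\sqrt L/d+\sqrt{h\kappa L}+\bar\epsilon\big).$$

When they agree and (S) occurs, the algorithm returns $Y_{\tau_*}$.

**Step 6: The output and the number of steps.** Direct computation gives

$$\mathcal A\log U=\frac{\Delta U}U+\frac{|\nabla\log U|^2}\ell+\nabla\log\ell\cdot\nabla\log U\ \ge\ c\,|\nabla\log U|^2-q,$$

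where $q=|\Delta U|/U+C|\nabla\log\ell|^2$. By (3) and (5), $\mathbb E\int_0^\zeta q\,d\tau\le CL$. The martingale part $M$ of $\log U(Y_\tau)$ has expected quadratic variation at most $C\int\rho|s|^2/v\le CdL$. Hence, with probability at least $1-CL/d$,

$$\sup_\tau|M_\tau|\le d,\qquad\int_0^\zeta q\,d\tau\le d,\qquad\int_0^\zeta1_{G^c}(Y_\tau)\,d\tau\le1. \tag{20}$$

On this event, for all $\tau\le\tau'\le\zeta$,

$$\log U(Y_{\tau'})\ge\log U(Y_\tau)-3d+c\int_\tau^{\tau'}|\nabla\log U|^2 . \tag{21}$$

Let $\mathcal E$ be the event that the coupling succeeds, (S) occurs and (20) holds. Adding the failure probabilities gives $\mathbb P(\mathcal E)\ge1-\delta$.

On $\mathcal E$, both $Y_0$ and $Y_{\tau_*}$ lie in $G$. Thus (10) and (21) give $\int_0^{\tau_*}|\nabla\log U|^2d\tau\le CdL$. On $G$ we have $|\nabla\log U|^2\ge cd/w$, and the time spent outside $G$ is at most $1$. Therefore $\int_0^{\tau_*}d\tau/w\le CL$. Each completed step contributes at least $ch$ to this integral, so $N\le CL/h$.

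On $\mathcal E$ we also have $v(Y_{\tau_*})\le C$. By (10) and (21), the path stays in $H=\{\log U\ge-Cd\}$ throughout $[\tau_*,\zeta]$. On $H\cap G$, (10) bounds $v$ by a constant. Lemma 3 then gives

$$\int_{H\cap G}\rho\le T\,\mathbb P(\sigma\le C)+1\le C .$$

Consequently $\int_HU\le C$ and $\int_HU|B|\le C\sqrt d$. By (3) and the Itô isometry,

$$\mathbb E\big[|Y_\zeta-Y_{\tau_*}|\,1_{\mathcal E}\big]\le\mathbb E\Big|\int_{\tau_*}^\zeta1_H(Y_\tau)\,dY_\tau\Big|\le C\sqrt d .$$

Finally, $Y_\zeta\sim\nu_-$ can be coupled with $X\sim\pi$ so that $\mathbb E|Y_\zeta-X|\le e\sqrt d$. Undoing the rescaling completes the proof. ∎

### B.2 Proof of Proposition 2

The volumetric covering bound gives $k\le1+d\log(3\sqrt d/\sigma_-)\le CdL$.

Put $T_0=\log(\sigma_+/\sigma_-)$, and let $b_d$ be the volume of the unit ball. Define

$$\rho_0=\int_{\sigma_-}^{\sigma_+}p_\sigma\,\frac{d\sigma}\sigma,\qquad U_0=\int_{\sigma_-}^{\sigma_+}\sigma p_\sigma\,d\sigma .$$

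Then $\rho_0\le T_0/b_d$, $\nabla U_0=\rho_0\,(f^*-y)$ and $\Delta U_0=p_{\sigma_+}-p_{\sigma_-}$. For $|y|=r$, radial symmetry and the divergence theorem give

$$d\,T_0\,r^{d-1}\,|f^*(y)-y|\ \ge\ \mathbb P(|X+\sigma_-Z|\le r)-\mathbb P(|X+\sigma_+Z|\le r).$$

Suppose that $1/4\le r\le1+1/d$. The second probability is at most $b_dr^d(2\pi\sigma_+^2)^{-d/2}\le r^d/100$. Since $\mathbb P(|Z|\le2\sqrt d)\ge3/4$ and $2\sigma_-\sqrt d\le1/(8d)$, the first probability is at least

$$\frac34\Big(1-\frac1{2d}\Big)^d\min\{r,1\}^d\ \ge\ \frac{3r^d}{8e}.$$

Their difference is at least $r^d/10$, so $|f^*(y)-y|\ge1/(40\,d\,T_0)$. The same bound holds for $r>1+1/d$, because $f^*$ takes values in the unit ball.

By assumption, this lower bound exceeds $100\,\sigma_-\sqrt d$. The stopping condition therefore fails whenever $|y|\ge1/4$. Finally, $\mathbb P(|X|<1/2)=2^{-d}$. ∎
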